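# A One-Step Analysis of Randomized Momentum Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized momentum transport queries a gradient correction with probability $q$ and relies on a predictor in the remaining iterations. Chayti and Jaggi (2026) bound the stationarity of this method under linear minimization oracle (LMO) updates. Their proof expands the momentum error over its whole history and controls the resulting weights through seven estimates. We prove the same theorem from one orthogonal decomposition and one scalar induction, with no expansion and no covariance calculation. The assumptions are unchanged, no constant increases, and the separate term for the initial error disappears.

## 1 Introduction

A momentum vector is useful only while it stays close to the current gradient. Transport methods keep it close by adding an estimate $C_t$ of $\nabla f(x_t)-\nabla f(x_{t-1})$, such as a gradient difference (Cutkosky and Orabona, 2019) or a Hessian-vector product (Tran and Cutkosky, 2022). To save oracle calls, Chayti and Jaggi (2026) combine $C_t$ with a prediction $B_t$ and add

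$$
\widehat C_t=B_t+\frac{J_t}{q}(C_t-B_t),\qquad J_t\sim\operatorname{Bernoulli}(q). \tag{1}
$$

Their main result, Theorem 2 of that paper, is an explicit stationarity bound that yields the rate $O(T^{-1/3})$. It allows biased corrections, correlated oracle noise, decreasing momentum weights, and a prediction loss that is controlled only on average. We show that a single bound on the root-mean-square momentum error handles all four.

**Contributions.**

- **One-step inequality.** The momentum error is a sum of three orthogonal terms. This gives a closed scalar recursion for its $L^2$ norm (Lemma 1).
- **Short proof at full strength.** An explicit envelope for this norm is preserved at every step (Lemma 4). Averaging it gives the bound of Chayti and Jaggi, without their term $4R\sigma/T$ (Theorem 2).

The complete argument consists of Lemma 1 and Appendices A.1–A.2. It invokes no result from the cited papers.

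### 1.1 Related Work

**Unrolled error recursions.** The usual analysis of normalized momentum writes the error as an initial term, a weighted bias sum, and a weighted martingale sum (Cutkosky and Mehta, 2020; Sadiev et al., 2025). The only earlier proof of the theorem that we know follows this route (Chayti and Jaggi, 2026, Appendix B). It uses three moment identities, a tracking lemma, and seven estimates for the products $\prod_{j=i+1}^t(1-\alpha_j)$ and their sums. It then exchanges double sums for both the bias and the noise. These products and double sums do not arise here.

We keep from that paper the centered form of (1), the two elementary coefficient inequalities used in (8), and the final split of $\alpha_t$ into a constant and a decaying part. The descent step is the standard one for normalized and LMO methods (Cutkosky and Mehta, 2020; Pethick et al., 2025).

**Mean-square recursions.** One-step bounds on the squared error underlie the potential arguments of Cutkosky and Orabona (2019) and Tran and Cutkosky (2022). Zhang et al. (2020, Lemma 2) bound the squared error at every step by a multiple of the momentum weight, assuming bounded stochastic gradients. The customary ways of solving such recursions lose too much for our purpose. Absorbing a bias by Young's inequality weakens the contraction factor. A potential weighted by $1/\alpha_t$ produces $\sum_t\alpha_t$ and hence a logarithm, as in Theorem 4 of Chayti and Jaggi (2026).

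**Root-mean-square recursions.** For Langevin sampling with inexact gradients, Dalalyan and Karagulyan (2019, Lemma 1) solve $x_{k+1}^2\le[(1-A)x_k+C]^2+B^2$ with constant coefficients. We borrow their idea of keeping the bias inside the square and the noise outside it. Our addition is an envelope that accommodates varying momentum weights and prediction losses with the required constants.

## 2 Randomized Transport

The setting is that of Chayti and Jaggi (2026). Fix a differentiable $f:\mathbb R^d\to\mathbb R$, a point $x_0$, a step size $\eta>0$, and a horizon $T\ge1$. Put $\Delta=f(x_0)-\inf f$, $s_t=x_t-x_{t-1}$, and $C_t^\star=\nabla f(x_t)-\nabla f(x_{t-1})$. We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Momentum recurrence.** Given a floor $\underline\alpha\in(0,1]$, set

$$
\alpha_t=\max\{\underline\alpha,\,2/(t+2)\},\qquad \beta_t=1-\alpha_t,\qquad \overline\beta=1-\underline\alpha. \tag{2}
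$$

Thus $\alpha_0=1$ and $\beta_t\le\overline\beta$. With $g_t$ a stochastic gradient at $x_t$, the momentum is

$$
m_0=g_0,\qquad m_t=\beta_t(m_{t-1}+\widehat C_t)+\alpha_tg_t\quad(1\le t<T). \tag{3}
$$

**Directions.** The direction set $\mathcal K$ is an origin-symmetric convex body. Write $R=\max_{u\in\mathcal K}\|u\|$ and $S_{\mathcal K}(z)=\max_{u\in\mathcal K}\langle z,u\rangle$. For $0\le t<T$, the method takes the step

$$
x_{t+1}=x_t-\eta u_t,\qquad u_t\in\arg\max_{u\in\mathcal K}\langle m_t,u\rangle, \tag{4}
$$

with a measurable choice of maximizer. In particular, $\|s_t\|\le\eta R$. The output is $x_U$, where $U$ is uniform on $\{0,\dots,T-1\}$ and independent of the run.

**History and assumptions.** The $\sigma$-algebra $\mathcal F_t$ records the run through the computation of $m_t$ and the subsequent predictor update, and $\mathcal F_{-1}$ is trivial. Hence $m_{t-1}$, $x_{t-1}$, and $x_t$ are $\mathcal F_{t-1}$-measurable. We abbreviate $\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ by $\mathbb E_t$. The variables $C_t$ and $B_t$ are square integrable, and $C_t$ is defined on unqueried steps too. Put $\mu_t=\mathbb E_tC_t$ and $\zeta_t=g_t-\nabla f(x_t)$.

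**Assumption 1** (Objective and gradients). The function $f$ is bounded below, $\nabla f$ is $L$-Lipschitz, and $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\|\zeta_t\|^2\le\sigma^2$ for $t\ge0$.

**Assumption 2** (Transport). There are $b,v\ge0$ such that $\|\mu_t-C_t^\star\|\le b\|s_t\|^2$ and $\mathbb E_t\|C_t-\mu_t\|^2\le v^2\|s_t\|^2$ for $t\ge1$.

**Assumption 3** (Query model). Given $\mathcal F_{t-1}$, the coin $J_t$ is independent of $(C_t,B_t,g_t)$ and is Bernoulli with a fixed parameter $q\in(0,1]$.

No independence among $C_t$, $B_t$, and $g_t$ is required.

## 3 One-Step Convergence Analysis

The proof follows a single number, the root-mean-square error

$$
a_t=\|e_t\|_{L^2},\qquad e_t=m_t-\nabla f(x_t).
$$

The bias, the correction noise, and the query noise enter through

$$
r=b\eta^2R^2,\qquad V=v\eta R,\qquad \lambda_t=(q^{-1}-1)\,\mathbb E\|C_t-B_t\|^2 .
$$

**Lemma 1** (One-step error bound). *Under Assumptions 1–3, $a_0\le\sigma$ and, for $1\le t<T$,*

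$$
a_t^2\le\beta_t^2(a_{t-1}+r)^2+N_t,\qquad N_t:=(\beta_tV+\alpha_t\sigma)^2+\beta_t^2\lambda_t. \tag{5}
$$

*Proof.* The first claim holds because $e_0=\zeta_0$. For $t\ge1$, equations (1) and (3) give

$$
e_t=\underbrace{\beta_t(e_{t-1}+\mu_t-C_t^\star)}_{\text{past}}
+\underbrace{\beta_t(C_t-\mu_t)+\alpha_t\zeta_t}_{\text{sample}}
+\underbrace{\beta_t(J_t/q-1)(C_t-B_t)}_{\text{coin}} .
$$

Given $\mathcal F_{t-1}$, the first term is fixed and the second has mean zero. Given $(\mathcal F_{t-1},C_t,B_t,g_t)$, the first two are fixed, while $J_t/q-1$ has mean zero and variance $q^{-1}-1$. The three terms are therefore orthogonal in $L^2$, and the third has squared norm $\beta_t^2\lambda_t$. By the triangle inequality in $L^2$, the first two have norms at most $\beta_t(a_{t-1}+r)$ and $\beta_tV+\alpha_t\sigma$. Adding the squares gives (5). ∎

The theorem is stated in terms of

$$
\mathcal L_T=\frac1T\sum_{t=1}^{T-1}\mathbb E\|C_t-B_t\|^2,
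$$

$$
W_T=\sigma^2\underline\alpha+\sigma v\eta R+\frac{\overline\beta^{\,2}}{\underline\alpha(2-\underline\alpha)}\Big[v^2\eta^2R^2+(q^{-1}-1)\mathcal L_T\Big].
$$

**Theorem 2** (LMO convergence). *Let Assumptions 1–3 hold. For all $T\ge1$, $\eta>0$, and $\underline\alpha\in(0,1]$, the output of (1)–(4) satisfies*

$$
\mathbb E S_{\mathcal K}(\nabla f(x_U))\le\frac{\Delta}{\eta T}+\frac{L\eta R^2}{2}+\frac{4\sqrt2R\sigma}{\sqrt T}+\frac{2\overline\beta b\eta^2R^3}{\underline\alpha}+2R\sqrt{W_T}. \tag{6}
$$

Adding the nonnegative term $4R\sigma/T$ to the right side gives exactly Theorem 2 of Chayti and Jaggi (2026). Its absence is a minor by-product of treating the initial error as the base case of an induction.

**Proof outline.** Inequality (5) preserves the envelope

$$
a_t\le\frac{\overline\beta r}{\underline\alpha}+\sqrt{\sigma^2\alpha_t+\sigma V+z_t},
$$

where $z_t$ obeys a linear recursion with the constant coefficient $\overline\beta^{\,2}$. The varying schedule appears only through its current value $\alpha_t$, so the envelope can be averaged directly. The descent inequality turns this average into (6). The details are in Appendix A.

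**Corollary 3** (Stationarity rate). *In Theorem 2, take $\eta=c_\eta T^{-2/3}$ and $\underline\alpha=c_\alpha T^{-2/3}$ with $c_\eta>0$ and $0<c_\alpha\le1$. If $\mathcal L_T\le\kappa^2\eta^2R^2$, then*

$$
\mathbb E S_{\mathcal K}(\nabla f(x_U))\le\frac{\Delta/c_\eta+2R\sqrt Z}{T^{1/3}}+\frac{4\sqrt2R\sigma}{T^{1/2}}+\frac{Lc_\eta R^2/2+2bc_\eta^2R^3/c_\alpha}{T^{2/3}},
$$

*where $Z=c_\alpha\sigma^2+\sigma vc_\eta R+c_\eta^2R^2[v^2+(q^{-1}-1)\kappa^2]/c_\alpha$.*

**Clipped momentum.** The argument never composes two momentum updates, so it also applies when the momentum is projected between them (Appendix B).

## 4 Conclusion

The LMO guarantee for randomized momentum transport can be proved one step at a time. The past, the sample, and the coin contribute orthogonally to the error. Measuring that error in $L^2$ lets one induction account for the initialization, the bias, and the noise, with no loss in the constants.

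## References

E. M. Chayti and M. Jaggi (2026). Randomized momentum transport with cheap predictors. arXiv:2610.13789.

A. Cutkosky and H. Mehta (2020). Momentum improves normalized SGD. *ICML*. arXiv:2002.03305.

A. Cutkosky and F. Orabona (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*. arXiv:1905.10018.

A. S. Dalalyan and A. Karagulyan (2019). User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Processes and their Applications* 129. arXiv:1710.00095.

T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls, and V. Cevher (2025). Training deep learning models with norm-constrained LMOs. *ICML*.

A. Sadiev, P. Richtárik, and I. Fatkhullin (2025). Second-order optimization under heavy-tailed noise: Hessian clipping and sample complexity limits. arXiv:2510.10690.

H. Tran and A. Cutkosky (2022). Better SGD using second-order momentum. *NeurIPS*. arXiv:2103.03265.

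M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, and A. Karbasi (2020). One sample stochastic Frank-Wolfe. *AISTATS*. arXiv:1910.04322.

# Supplementary Material

## A Tracking and LMO Convergence

### A.1 The Tracking Envelope

Set $D=\overline\beta r/\underline\alpha$, the solution of $D=\overline\beta(D+r)$. Define nonnegative numbers $z_t$ and $y_t$ by

$$
z_0=0,\qquad z_t=\overline\beta^{\,2}(z_{t-1}+V^2+\lambda_t),\qquad y_t^2=\sigma^2\alpha_t+\sigma V+z_t. \tag{7}
$$

**Lemma 4** (Tracking envelope). *Under Assumptions 1–3, $a_t\le D+y_t$ for $0\le t<T$.*

*Proof.* For $t\ge1$, the schedule satisfies $\beta_t\alpha_{t-1}\le\alpha_t$. This is clear if $\alpha_{t-1}=\underline\alpha$, and otherwise $\beta_t\alpha_{t-1}\le\frac{t}{t+2}\cdot\frac{2}{t+1}\le\alpha_t$. Hence $\beta_t^2\alpha_{t-1}+\alpha_t^2\le(\beta_t+\alpha_t)\alpha_t=\alpha_t$, and

$$
\beta_t^2y_{t-1}^2+N_t
=\sigma^2\underbrace{(\beta_t^2\alpha_{t-1}+\alpha_t^2)}_{\le\,\alpha_t}
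+\sigma V\underbrace{(\beta_t^2+2\alpha_t\beta_t)}_{=\,1-\alpha_t^2}
+\underbrace{\beta_t^2(z_{t-1}+V^2+\lambda_t)}_{\le\,z_t}
\le y_t^2. \tag{8}
$$

In particular, $\beta_ty_{t-1}\le y_t$.

We now use induction, starting from $a_0\le\sigma\le y_0$. If $a_{t-1}\le D+y_{t-1}$, then $\beta_t(a_{t-1}+r)\le D+\beta_ty_{t-1}$ by the choice of $D$. Thus (5) and (8) give

$$
a_t^2\le(D+\beta_ty_{t-1})^2+N_t\le D^2+2Dy_t+y_t^2=(D+y_t)^2. \qquad\blacksquare
$$

### A.2 Proof of Theorem 2

All sums below run over $t=0,\dots,T-1$.

**Descent.** Let $u_t^*\in\mathcal K$ attain $S_{\mathcal K}(\nabla f(x_t))$. Since $\langle m_t,u_t^*-u_t\rangle\le0$,

$$
S_{\mathcal K}(\nabla f(x_t))-\langle\nabla f(x_t),u_t\rangle=\langle m_t-e_t,\,u_t^*-u_t\rangle\le2R\|e_t\|.
$$

Smoothness gives $\eta\langle\nabla f(x_t),u_t\rangle\le f(x_t)-f(x_{t+1})+L\eta^2R^2/2$. Combine these inequalities, average over $t$, and use $\mathbb E\|e_t\|\le a_t\le D+y_t$ to obtain

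$$
\mathbb E S_{\mathcal K}(\nabla f(x_U))\le\frac{\Delta}{\eta T}+\frac{L\eta R^2}{2}+2RD+\frac{2R}{T}\sum_ty_t. \tag{9}
$$

**Averaging the envelope.** Let $\bar z=T^{-1}\sum_tz_t$. Summing the recursion in (7) gives

$$
\bar z\le\overline\beta^{\,2}\big[\bar z+V^2+(q^{-1}-1)\mathcal L_T\big].
$$

As $1-\overline\beta^{\,2}=\underline\alpha(2-\underline\alpha)$, this says that $\sigma^2\underline\alpha+\sigma V+\bar z\le W_T$. Now use $\alpha_t\le\underline\alpha+2/(t+2)$, subadditivity and concavity of the square root, and $\sum_t(t+2)^{-1/2}\le2\sqrt T$:

$$
\frac1T\sum_ty_t\le\sqrt{\sigma^2\underline\alpha+\sigma V+\bar z}+\frac{\sigma}{T}\sum_t\sqrt{\frac{2}{t+2}}\le\sqrt{W_T}+\frac{2\sqrt2\,\sigma}{\sqrt T}.
$$

Inserting this and $D=\overline\beta b\eta^2R^2/\underline\alpha$ into (9) proves (6). ∎

### A.3 Explicit Rate

For the parameters of Corollary 3, the inequality $\overline\beta^{\,2}/(2-\underline\alpha)\le1$ gives $W_T\le ZT^{-2/3}$. Substituting this bound, $\eta$, and $\underline\alpha$ into (6), and using $\overline\beta\le1$, proves the corollary. ∎

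## B Additional Scope

Suppose that all gradients of $f$ lie in a closed convex set $\mathcal G$, and that each $m_t$ is replaced by its Euclidean projection onto $\mathcal G$ as soon as it is formed. When $\mathcal G$ is a centered ball, this is the momentum clipping used by Tran and Cutkosky (2022). The error recursion is then nonlinear, so the unrolled representation is no longer available.

The decomposition in Lemma 1 still describes the error just before projection, and projecting cannot increase the distance to $\nabla f(x_t)\in\mathcal G$. Hence Lemma 1 remains valid. Appendix A uses the momentum recurrence only through that lemma, so (6) also holds for the projected method.
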